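# An order barrier for Kushner filtering with weakly coloured noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar system driven by coloured noise can be filtered by replacing its state with a Markov diffusion and solving the Kushner equation of that diffusion. This paper determines how far the best choice of diffusion can take this method when the observations are accurate. The filtering model is

$$\dot x_t=f(x_t)+g(x_t)\xi_t,\qquad dz_t=h(x_t)\,dt+\varepsilon\,dW_t .$$

Here $\xi$ is a continuous stationary Gaussian process with integrable correlation, $g$ and $h'$ lie between positive constants, and the coefficients and the initial density are regular. Every continuous strong Markov process on the line is admitted as a replacement.

For fixed noise, the least mean square error at time $T$ has exact order $\varepsilon^{4/3}$ as $\varepsilon\to0$. For a non-negative correlation function with intensity $D$ and correlation time $\tau$, it is asymptotic to

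$$\Big(\frac{4D\varepsilon^4}{3\tau}\Big)^{1/3}E\big[g(x_T)^{2/3}h'(x_T)^{-4/3}\big]\qquad(\tau\to0,\ \varepsilon/\tau\to0),$$

and this constant is approached by replacements with time-dependent coefficients. In both limits the best replacement is worse than the optimal filter by an unbounded factor. For a stationary linear system with Ornstein-Uhlenbeck noise, we find the exact threshold at which a loss appears. A construction shows that there is no such barrier for vector states.

**Key words**: coloured noise, Ornstein-Uhlenbeck process, Kushner equation, Markov approximation, total positivity, information inequality.

## 1. Introduction

The response of a dynamical system to coloured noise is not Markov. Stratonovich (1963) approximated it by a diffusion whose coefficients carry a correction in the correlation time. Other effective diffusions were proposed by Fox (1986) and Jung and Hänggi (1987), and refinements continue to appear (Corso and Busiello 2026). Nagarsheth, Bhatt and Sharma (2019) brought this device to filtering. They insert the Stratonovich diffusion into the Kushner equation and drive that equation with observations of the coloured system. One may hope to improve their filter by inserting a better diffusion.

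Rigorous work on reduced filters mainly gives convergence and upper bounds at a fixed level of observation noise; see Kushner (1990), Imkeller *et al.* (2013) and Beeson *et al.* (2020). The closest work is that of Berry and Harlim (2014). For a linear two-scale system, they tune a scalar linear model so that its filter is optimal to second order in the scale ratio. For small observation noise, Picard (1986) treats scalar diffusions. Chow *et al.* (1997) and Milheiro de Oliveira and Picard (2003) track differentiable signals with filters that also carry the derivative. I know of no earlier lower bound that separates the whole class of scalar diffusion filters from the optimal filter.

This paper proves such a bound and finds its sharp constant. The bound requires no smoothness, ellipticity or stationarity of the replacement. Its source is that two continuous paths on the line cannot change order without meeting. Consequently every scalar Kushner estimate with an increasing sensor is an increasing function of the observation increments. To remove the lag behind a differentiable signal, however, a filter must give some past observations negative weight.

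Several ingredients are classical. The path exchange is that of Karlin and McGregor (1959). Monotonicity of posteriors under total positivity is known in discrete time (Karlin and Rinott 1980, Lovejoy 1987). Our information inequality is a one-sided variant of those of Bobrovsky and Zakai (1976) and Bobrovsky *et al.* (1987). The barrier is a non-linear relative of the saturation of positive linear operators (Korovkin 1960), and the extremal triangular kernel is familiar from boundary smoothing (Cheng *et al.* 1997).

Section 2 states the main theorem and derives the lower bound. Section 3 applies the bound to the Duffing system of Nagarsheth *et al.* (2019). Section 4 contains the linear threshold and the vector construction, and Section 5 concludes. Appendix A constructs the replacements that approach the sharp constant.

## 2. Filtering bounds for Markov replacements

Fix $T>0$ and consider

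$$\dot x_t=f(x_t)+g(x_t)\xi_t,\qquad dz_t=h(x_t)\,dt+\varepsilon\,dW_t,\qquad z_0=0, \tag{1}$$

where $W$ is a standard Brownian motion. The intensity $\varphi_\eta$ of Nagarsheth *et al.* (2019) is $\varepsilon^2$. We make three assumptions.

**(H1)** The functions $f,g,h$ are $C^2$, and $g$ and $h'$ lie between two positive constants. The functions $g'$, $h''$, $q=g\,(f/g)'$ and $q'$ are bounded.

**(H2)** The process $\xi$ is centred, stationary and Gaussian, with continuous paths. Its correlation $R(t)=E\xi_0\xi_t$ is integrable, and $R(0)>0$.

**(H3)** The elements $x_0,\xi,W$ are independent. The variable $x_0$ has all moments and a positive $C^1$ density with finite Fisher information.

A *replacement* is a real strong Markov process $X$ on $[0,T]$, possibly time-inhomogeneous, with continuous paths and integrable $X_T$. Write $Q$ for its law and expectation. The definition covers well-posed, non-explosive equations $dX=a(t,X)dt+b(t,X)dB$, including degenerate ones. The coefficients and the initial law may depend on $\varepsilon$, $T$ and the law of the signal in any way.

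The conditional mean of the Kushner filter of $X$ is given by the Kallianpur-Striebel formula

$$\hat x_T=\frac{Q[X_T\Lambda]}{Q[\Lambda]},\qquad \Lambda=\exp\Big(\varepsilon^{-2}\int_0^Th(X_s)\,dz_s-\tfrac12\varepsilon^{-2}\int_0^Th(X_s)^2ds\Big). \tag{2}$$

This is defined almost surely under the law $P_0$ of $\varepsilon W$. The true law of $z$ is equivalent to $P_0$, so (2) can be evaluated on the true observations. We compare

$$\mathcal E_{\rm mar}=\inf_X E(x_T-\hat x_T)^2\qquad\text{and}\qquad \mathcal E_{\rm opt}=E\big(x_T-E[x_T\mid z_s,\,s\le T]\big)^2$$

in two regimes.

**Regime I.** The correlation $R$ is fixed and $\varepsilon\to0$.

**Regime II.** The correlation is $R(t)=(D/\tau)R_1(t/\tau)$, where $D>0$ and $R_1\ge0$ are fixed and $R_1(0)=\int_0^\infty R_1=1$. The limit is $\tau\to0$ with $\varepsilon/\tau\to0$.

The Ornstein-Uhlenbeck (OU) process has $R(t)=(D/\tau)e^{-|t|/\tau}$. Below, $c$ and $C$ are positive constants that depend only on the data held fixed in the regime. Inequalities are asserted sufficiently far along the limit.

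**Theorem 1.** *Assume (H1)-(H3).*

*(a) In Regime I, $c\,\varepsilon^{4/3}\le\mathcal E_{\rm mar}\le C\varepsilon^{4/3}$. The upper bound is achieved with time-independent coefficients.*

*(b) In Regime II,*

$$\mathcal E_{\rm mar}=(1+o(1))\Big(\frac{4D\varepsilon^4}{3\tau}\Big)^{1/3}E\big[g(x_T)^{2/3}h'(x_T)^{-4/3}\big]. \tag{3}$$

*(c) In both regimes $\mathcal E_{\rm mar}/\mathcal E_{\rm opt}\to\infty$. For OU noise this ratio is at least $c\,(D\tau^2/\varepsilon^2)^{1/12}$.*

The natural scales of time and space are $L$ and $\lambda$, where

$$\sigma^2=R(0),\qquad L=(\varepsilon/\sigma)^{2/3},\qquad \lambda=\sigma L .$$

Thus $\varepsilon^2=\lambda^2L$ and $\lambda^2=(\sigma^2\varepsilon^4)^{1/3}$. In both regimes $L\to0$, $\lambda\to0$ and $\sigma\ge c$. In Regime II, also $(L/\tau)^3=\varepsilon^2/(D\tau^2)\to0$.

Put $u_t=\int_0^{x_t}dv/g(v)$, $y_t=h(x_t)$ and $H=gh'$. Then $\dot u=F(u)+\xi$, where $F(u)=(f/g)(x)$ and $F'(u)=q(x)$. Also $\dot y=H(x)\dot u$. The variance of $\int_0^t\xi$ is at most $T\int|R|$, so Gronwall's inequality gives

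$$\|u_t\|_p\le C_p,\qquad \|\dot u_t\|_p+\|\dot y_t\|_p\le C_p\sigma\qquad(t\le T,\ p<\infty). \tag{4}$$

It follows that $\|\dot y_t-\dot y_s\|_2\le C\|\xi_t-\xi_s\|_2+C\sigma^2|t-s|$. Hence the quantity

$$\omega(r)=\sigma^{-1}\sup_{0\le s\le \min(rL,T)}\|\dot y_{T-s}-\dot y_T\|_2 \tag{5}$$

is bounded, and it tends to zero for each fixed $r$. For OU noise and $rL\le T$, it satisfies $\omega(r)^2\le CrL/\tau$.

### 2.1 Monotonicity of the Kushner estimate

Let $\mathcal M$ be the set of estimates of the form $\delta(\Delta_0,\dots,\Delta_{n-1})$. Here $\Delta_i=z_{t_{i+1}}-z_{t_i}$, $t_i=iT/n$, and $\delta$ is a bounded $C^1$ function with bounded non-negative partial derivatives. For such an estimate define

$$k_s=\partial\delta/\partial\Delta_i\ge0\qquad(t_i\le s<t_{i+1}).$$

**Lemma 1.** *Let $h$ be continuous and non-decreasing. For every replacement, the projection of $\hat x_T$ on a compact interval is a limit in probability of uniformly bounded members of $\mathcal M$. If $\hat x_T\in L^2$, then $\hat x_T$ lies in the $L^2$ closure of $\mathcal M$.*

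*Proof.* Put

$$\Lambda_n(X)=\exp\Big(\varepsilon^{-2}\sum_i\big[h(X_{t_i})\Delta_i-\tfrac{T}{2n}h(X_{t_i})^2\big]\Big),\qquad \delta_n=\frac{Q[X_T\Lambda_n]}{Q[\Lambda_n]} .$$

Both $\Lambda_n$ and $h(X_{t_i})\Lambda_n$ are bounded in $X$, locally uniformly in $\Delta$. We may therefore differentiate under $Q$. With $X'$ an independent copy of $X$,

$$2\varepsilon^2Q[\Lambda_n]^2\frac{\partial\delta_n}{\partial\Delta_i}=Q\otimes Q\Big[\big(h(X_{t_i})-h(X'_{t_i})\big)(X_T-X'_T)\,\Lambda_n(X)\Lambda_n(X')\Big]. \tag{6}$$

Let $\vartheta$ be the first time in $[t_i,T]$ at which $X=X'$. If there is no such time, continuity preserves the order of the two paths, and the integrand of (6) is non-negative.

Now consider the event that the paths meet. With either path frozen, $\vartheta$ is a stopping time for the other. Apply the strong Markov property to each path in turn. This shows that, given both paths up to $\vartheta$, their continuations are independent and have the same law. Exchanging the continuations therefore preserves $Q\otimes Q$. The exchange fixes $\vartheta$, the values at $t_i$ and the product $\Lambda_n(X)\Lambda_n(X')$, and it reverses the sign of $X_T-X_T'$. So this event contributes zero to (6), and $\delta_n$ is non-decreasing in each argument.

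Under $Q\otimes P_0$ we have $\Lambda_n\to\Lambda$ in probability. The variables $(1+|X_T|)\Lambda_n$ and $(1+|X_T|)\Lambda$ have the same finite mean, so Scheffé's lemma gives convergence in $L^1$. Hence $\delta_n\to\hat x_T$ in probability, under $P_0$ and under the true law. Projection on an interval and mollification both preserve monotonicity, which proves the first claim. The second follows on enlarging the interval. ∎

### 2.2 A one-sided information inequality

We first choose a non-negative direction in which to perturb the noise. We need a finite linear combination $N$ of values of $\xi$ such that

$$\zeta_s:=E[\xi_sN]\ge0\ \text{ on }[0,T],\qquad \zeta_T=1 .$$

In Regime II take $N=\xi_T/\sigma^2$. Then $\zeta_s=R_1((T-s)/\tau)$ and $\int_0^T\zeta\le\tau$.

In Regime I we use the fact that the functions $R(\cdot-t)$, $t\in[0,T]$, span a dense subspace of $C[0,T]$. Indeed, a signed measure $\mu$ annihilating them satisfies $\int|\hat\mu|^2S=0$, where the spectral density $S$ is continuous and not identically zero. The entire function $\hat\mu$ then vanishes on an interval, so $\mu=0$. We obtain $\zeta$ by approximating the constant $1$ and normalising.

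In both regimes $\zeta_{T-rL}\to1$, locally uniformly in $r\ge0$.

**Lemma 2.** *Assume (H1)-(H3). Let $\beta\ge0$ be a fixed bounded functional of the path $x$, Lipschitz in the supremum norm. Let $\ell\in C^1(\mathbb R)$ have a bounded derivative and lie between two positive constants. Then there is a random variable $\Sigma$, vanishing almost surely on $\{\beta=0\}$, such that*

$$E\big[\beta\,(\ell g)(x_T)\big]\le E\big[(x_T-\delta)\Sigma\big]\qquad\text{for all }\delta\in\mathcal M. \tag{7}$$

*In Regime I, $\lambda^2E\Sigma^2\le C$. In Regime II,*

$$\lambda^2E\Sigma^2=E\Big[\beta^2\Big(\frac{\xi_T^2}{\sigma^2}+\frac{(H^2\ell^3)(x_T)}3\Big)\Big]+o(1). \tag{8}$$

*Proof.* Regard all variables as functions of $(u_0,\xi,W)$. Let $\partial_0$ be the derivative in $u_0$, and let $\partial_\zeta$ be the derivative of $\xi$ in the direction $\zeta$. Let $S_0$ be minus the logarithmic derivative of the density of $u_0$. By (H1) and (H3), $S_0\in L^2$.

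Suppose that $\Phi$ is locally Lipschitz in the two directions and that $\Phi,\partial_0\Phi,\partial_\zeta\Phi\in L^2$. One-dimensional integration by parts gives

$$E\,\partial_0\Phi=E[\Phi S_0],\qquad E\,\partial_\zeta\Phi=E[\Phi N]. \tag{9}$$

For the second identity, condition on $\xi-\zeta N/EN^2$, which is independent of $N$.

Put $J_s=\exp\int_0^sq(x_r)\,dr$. Then $J_s$, $1/J_s$ and $\partial_0J_s$ are bounded, and

$$\partial_0u_s=J_s,\qquad \partial_\zeta u_s=J_s\int_0^s\zeta_rJ_r^{-1}dr .$$

Define

$$I=\int_0^T\zeta_rJ_r^{-1}dr,\qquad U=J_T^{-1}\partial_0,\qquad V=\partial_\zeta-I\partial_0 .$$

These operators act on the signal by

$$Uu_s=J_s/J_T,\qquad Vu_s=-j_s,\qquad j_s=J_s\int_s^T\zeta_rJ_r^{-1}dr .$$

Thus $U$ raises the present state, whereas $V$ fixes the present state and lowers the past. By (9), $E\,U\Phi=E[\Phi S_U]$ and $E\,V\Phi=E[\Phi S_V]$, where

$$S_U=S_0/J_T-\partial_0(1/J_T),\qquad S_V=N-IS_0+\partial_0I .$$

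In particular, $\|S_U\|_2\le C$ and $\|S_V-N\|_2\le C\int_0^T\zeta$.

Write $\tilde x=x_T-\delta$ and $\alpha=\beta\,\ell(x_T)$. Apply the formula for $U$ to $\alpha\tilde x$ and the formula for $V$ to $\beta\tilde x/L$, and add. Since $Ux_T=g(x_T)$ and $Vx_T=0$, the result is

$$E[\alpha g(x_T)]-E\int_0^Tk_sw_s\,ds=E[\tilde x\,\Sigma_1], \tag{10}$$

where

$$w_s=\beta H(x_s)\Big(\ell(x_T)\frac{J_s}{J_T}-\frac{j_s}L\Big),\qquad \Sigma_1=\alpha S_U-U\alpha+\frac{\beta S_V-V\beta}{L}.$$

Monotonicity allows us to discard the negative part of $w$. Gaussian integration by parts in $W$, conditionally on $(x_0,\xi)$, then gives

$$E\int_0^Tk_sw_s\,ds\le E\int_0^Tk_sw_s^+\,ds=\frac1\varepsilon E\Big[\delta\int_0^Tw^+dW\Big]=-\frac1\varepsilon E\Big[\tilde x\int_0^Tw^+dW\Big].$$

Together with (10), this proves (7) with $\Sigma=\Sigma_1-\varepsilon^{-1}\int_0^Tw^+dW$. The derivatives of a non-negative function vanish at its zeros wherever they exist. Hence $\Sigma=0$ almost surely on $\{\beta=0\}$.

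The two terms of $\Sigma$ are orthogonal, so

$$\lambda^2E\Sigma^2=\|\lambda\Sigma_1\|_2^2+E\int_0^{T/L}(w^+_{T-rL})^2\,dr. \tag{11}$$

Since $|U\alpha|\le C$ and $|V\beta|\le C\int_0^T\zeta$, we have

$$\|\lambda\Sigma_1-\sigma\beta N\|_2\le C\Big(\lambda+\sigma\int_0^T\zeta\Big).$$

The right side is bounded in Regime I. It tends to zero in Regime II, because $\sigma\tau=\sqrt{D\tau}$.

Finally, $\zeta\ge0$ and $j_s\ge c\int_s^T\zeta$. So $w^+_{T-rL}=0$ for all $r$ beyond a fixed constant. For bounded $r$ we have $J_{T-rL}/J_T\to1$ and $j_{T-rL}/L\to r$ uniformly, while $\|H(x_{T-rL})-H(x_T)\|_2\le C\lambda$. The last term of (11) therefore equals

$$E\Big[\beta^2H(x_T)^2\int_0^{\ell(x_T)}(\ell(x_T)-r)^2dr\Big]+o(1)=\tfrac13E\big[\beta^2(H^2\ell^3)(x_T)\big]+o(1).$$

This proves both assertions about $E\Sigma^2$. ∎

We record one more consequence of (9). In Regime II, let $\psi$ be bounded with a bounded derivative. Taking $\Phi=\psi(x_T)\xi_T$ and using $|\partial_\zeta u_T|\le C\tau$, we obtain

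$$E\big[\psi(x_T)\,\xi_T^2/\sigma^2\big]=E\psi(x_T)+O(\sqrt\tau). \tag{12}$$

### 2.3 Proof of Theorem 1

*Lower bounds.* By Lemma 1, inequality (7) holds with $\delta=\hat x_T$ for every replacement of finite error. The variable $\Sigma$ does not depend on the replacement, so the Cauchy-Schwarz inequality gives

$$\mathcal E_{\rm mar}\ge\big(E[\beta\,(\ell g)(x_T)]\big)^2\big/E\Sigma^2 .$$

In Regime I, the choice $\beta=\ell=1$ gives $\mathcal E_{\rm mar}\ge c\lambda^2$. In Regime II choose

$$\ell=(6/H^2)^{1/3},\qquad \beta=(\ell g)(x_T). \tag{13}$$

Equations (8) and (12) give $\lambda^2E\Sigma^2=3E\beta^2+o(1)$. Hence $\mathcal E_{\rm mar}\ge(1+o(1))\lambda^2E\beta^2/3$. Since $(\ell g)^2/3=(4/3)^{1/3}g^{2/3}(h')^{-4/3}$, this is the lower bound in (3).

*Upper bounds.* Fix $\nu>0$ and take $X=h^{-1}(Y)$, where $dY=(\nu\varepsilon/L)\,dB$ and $Y_0\sim\mathcal N(0,\nu\lambda^2)$. The filter for $Y$ is a Kalman-Bucy filter with constant variance $\nu\lambda^2$ and gain $\nu/L$. Its mean $m_t$ satisfies

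$$m_t-y_t=-e^{-\nu t/L}y_0-\int_0^te^{-\nu(t-s)/L}\dot y_s\,ds+\frac{\nu\varepsilon}{L}\int_0^te^{-\nu(t-s)/L}dW_s. \tag{14}$$

By (4),

$$\|m_t-y_t\|_p\le C_p\lambda\qquad(T/2\le t\le T). \tag{15}$$

Since $h^{-1}$ is Lipschitz, $|\hat x_T-x_T|\le C(|m_T-y_T|+\lambda)$. This completes (a). The sharp upper bound in (b) is proved in Appendix A.

*Comparison with the optimal filter.* For $rL\le T$, consider

$$\hat y=\frac1{rL}\int_{T-rL}^T\Big(4-6\,\frac{T-s}{rL}\Big)dz_s .$$

The kernel $4-6v$ on $[0,1]$ has integral one and first moment zero, so it reproduces affine signals. By (5), the signal part of $\hat y-y_T$ has $L^2$ norm at most $C\lambda r\omega(r)$. The noise part has variance $4\lambda^2/r$. The estimate $h^{-1}(\hat y)$ therefore shows that

$$\mathcal E_{\rm opt}\le C\lambda^2\big(r^2\omega(r)^2+1/r\big).$$

Taking $r$ fixed but arbitrarily large gives $\mathcal E_{\rm opt}=o(\lambda^2)$. For OU noise, the choice $r=(\tau/L)^{1/4}$ gives

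$$\mathcal E_{\rm opt}\le C\lambda^2(L/\tau)^{1/4}=C\lambda^2\big(\varepsilon^2/(D\tau^2)\big)^{1/12}.$$

Together with $\mathcal E_{\rm mar}\ge c\lambda^2$, these bounds prove (c). ∎

**Remark.** Let $g=1$ and $h(x)=x$, in Regime II. By (5) and (14), the time-independent replacement above has error $\lambda^2(\nu^{-2}+\nu/2+o(1))$. The least value of $\nu^{-2}+\nu/2$ is $(27/16)^{1/3}$. In this case, time-independent coefficients come within the factor $(9/8)^{2/3}\approx1.082$ of (3).

## 3. A scalar Duffing system

The example of Nagarsheth *et al.* (2019) has the form

$$\dot x_t=c_1x_t+c_3x_t^3+c_2x_t\xi_t,\qquad h(x)=x,\qquad c_2\ne0. \tag{16}$$

It violates (H1), and its solutions may explode. The weight $\beta$ in Lemma 2 shows that the barrier is already present on bounded trajectories. Let $\Omega_0=\{1<x_t<3\text{ for all }t\le T\}$.

**Proposition 1.** *Assume (H2) and (H3). In Regime I, every replacement for (16) satisfies*

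$$E\big[(x_T-\hat x_T)^2;\Omega_0\big]\ge c\,\varepsilon^{4/3},$$

*where $c>0$ and the range of $\varepsilon$ do not depend on the replacement.*

*Proof.* Since $-\xi$ has the same law as $\xi$, we may suppose that $c_2>0$. Modify $f$ and $g$ outside $[1,3]$ so that (H1) holds. This does not change $\Omega_0$, nor the signal and observations on $\Omega_0$.

In Lemma 2 take $\ell=1$ and $\beta=(1-\sup_t|x_t-2|)^+$. Then $\Sigma$ vanishes off $\Omega_0$. By Lemma 1, inequality (7) holds for the projection of $\hat x_T$ on $[1,3]$. Projection can only reduce the error on $\Omega_0$. Thus

$$E\big[(x_T-\hat x_T)^2;\Omega_0\big]\ge c\lambda^2\big(E[\beta g(x_T)]\big)^2 .$$

It remains to show that $P(\Omega_0)>0$. The constant input $-f(2)/g(2)$ holds the state at $2$. By Section 2.2, the Cameron-Martin space of $\xi$ is dense in $C[0,T]$, so $\xi$ has full support. The variable $x_0$ also has full support, and the solution depends continuously on $(x_0,\xi)$. The claim follows. ∎

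## 4. The linear case and the vector case

### 4.1 An exact threshold for linear systems

For Gaussian signals the best replacement can be evaluated at every noise level. For a deterministic kernel $k\in L^2[0,T]$, put $\mathcal R(k)=E(x_T-\int_0^Tk\,dz)^2$.

**Theorem 2.** *Let $h(x)=x$. Let $x$ be a centred continuous Gaussian process, independent of $W$, with $Ex_T^2>0$. Then, for every $\varepsilon>0$,*

$$\mathcal E_{\rm mar}=\min_{k\ge0}\mathcal R(k). \tag{17}$$

*In particular, let $x$ be the stationary solution of $\dot x=-\kappa x+\xi$, with OU noise and $0<\kappa\tau<1$. Then $\mathcal E_{\rm mar}-\mathcal E_{\rm opt}\to0$ as $T\to\infty$ if and only if*

$$\varepsilon^2(1-\kappa^2\tau^2)^2\ge8D\tau^2. \tag{18}$$

*Proof.* Let $\delta\in\mathcal M$ and put $\bar k_s=Ek_s\ge0$. By Gaussian integration by parts, $\delta-\int\bar k\,dz$ is orthogonal to the Gaussian space of $(x,W)$. Hence $E(x_T-\delta)^2\ge\mathcal R(\bar k)$, and Lemma 1 gives the lower bound in (17).

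The functional $\mathcal R(k)=E(x_T-\int kx)^2+\varepsilon^2\int k^2$ is strongly convex, so it has a minimiser $k$ among non-negative kernels. Put $\tilde x=x_T-\int k\,dz$. The optimality conditions are

$$\varepsilon^2k_s=(E[\tilde xx_s])^+,\qquad E\Big[\tilde x\int_0^Tk\,dz\Big]=0 .$$

Thus $k$ has a continuous version, and $\varepsilon^2k_T=\mathcal R(k)\ge\varepsilon^2\int k^2$. Equality would make $\tilde x$ independent of $x$, and would force $k=0$ and $x_T=0$. Therefore $k_T>\int k^2$.

Approximate $k$ uniformly by positive $C^1$ functions $\tilde k$ with the same strict inequality. Take

$$X_t=\tilde k_t\Theta,\qquad \Theta\sim\mathcal N\Big(0,\ \varepsilon^2\big/\big(\tilde k_T-\textstyle\int\tilde k^2\big)\Big).$$

This process solves $dX=(\tilde k'/\tilde k)X\,dt$, so it is a replacement. Formula (2) gives $\hat x_T=\int\tilde k\,dz$. This proves (17).

For the stationary system, write kernels as functions of the lag. As $T\to\infty$, $\mathcal E_{\rm opt}$ decreases to the minimum of $\mathcal R$ over $L^2(0,\infty)$. Likewise $\mathcal E_{\rm mar}$ decreases to the minimum over the non-negative cone. By strong convexity, the two limits agree exactly when the causal Wiener kernel is non-negative.

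For a signal in independent white noise, the transfer function of that kernel is $1-\varepsilon/\Psi(s)$. Here $\Psi$ is the minimum-phase factor of the observation spectrum (Yovits and Jackson 1955). In the present case the transfer function is

$$1-\frac{(s+\kappa)(s+1/\tau)}{(s+p_1)(s+p_2)}, \tag{19}$$

where $\operatorname{Re}p_i>0$ and $p_1^2,p_2^2$ are the roots of

$$(v-\kappa^2)(v-\tau^{-2})+\frac{2D}{\varepsilon^2\tau^2}=0 .$$

These roots are real exactly when (18) holds. If they are not real, the kernel is a non-zero damped sinusoid, and it changes sign. If they are real, then $\kappa<p_1\le p_2<1/\tau$, and (19) equals

$$\frac{p_1+p_2-\kappa-1/\tau}{s+p_2}+\frac{(p_1-\kappa)(1/\tau-p_1)}{(s+p_1)(s+p_2)} .$$

The first numerator is positive because $p_1^2+p_2^2=\kappa^2+\tau^{-2}$ and $p_1p_2>\kappa/\tau$. Both terms are therefore transforms of non-negative kernels. ∎

For this linear system, the coefficients of Nagarsheth *et al.* (2019) are $a(x)=-\kappa x$ and $b^2=2D(1-\kappa\tau)$. Their steady-state gain is $K=(\kappa^2+b^2/\varepsilon^2)^{1/2}-\kappa$. A large gain $K$ gives the steady-state error $\varepsilon^2K^2/(2(K+\kappa))+O(K^{-2})$, so their error is asymptotic to $b\varepsilon/2$ as $\varepsilon\to0$. Choosing $K$ of order $\varepsilon^{-2/3}$ improves this to order $\varepsilon^{4/3}$, which is the order of the barrier.

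### 4.2 The vector case

Nagarsheth *et al.* (2019) suggest extending their method to vector states. The barrier does not extend to that setting.

**Theorem 3.** *Let $d\ge2$, let $h:\mathbb R^d\to\mathbb R^n$ be continuous, and fix $\varepsilon,T>0$. Let $x$ be a continuous $\mathbb R^d$-valued process, independent of $W$, with $E\sup_t|x_t|^2<\infty$. Consider replacements $\dot X=a(X)$ on $\mathbb R^d$, with $a$ smooth and compactly supported and $X_0$ taking finitely many values. The infimum of $E|x_T-\hat x_T|^2$ over these replacements equals $\mathcal E_{\rm opt}$.*

*Proof.* Let $x^\rho$ be the projection of $x$ on the ball of radius $\rho$. Off the event $\{\sup|x|>\rho\}$, the two signals and their observations coincide. By projecting the optimal estimator of $x_T$, we see that the optimal error for $x^\rho$ is at most $\mathcal E_{\rm opt}+4\rho^2P(\sup|x|>\rho)$. The optimal estimator for $x^\rho$, applied to the true data, therefore has error at most

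$$\mathcal E_{\rm opt}+8E\big[\sup|x|^2;\ \sup|x|>\rho\big].$$

It suffices to approximate this estimator in $L^2$.

Suppose that uniformly bounded processes $X^i$ are coupled with a copy of $x^\rho$ so that

$$\int_0^T|X^i_t-x^\rho_t|\,dt+|X^i_T-x^\rho_T|\to0\quad\text{in probability}.$$

The Scheffé argument of Lemma 1 shows that their estimates (2) converge in probability to the desired estimator. They are uniformly bounded, so they also converge in $L^2$.

In this sense $x^\rho$ is a limit of processes that take finitely many step paths. After a small perturbation, all values of all these paths are distinct points of the open ball of radius $\rho+1$.

For $d\ge2$, any finite list of distinct points in this ball can be carried to any other list of the same length by a compactly supported diffeomorphism (Michor and Vizman 1994). Carry the values of each path, in their temporal order, onto a segment. Choose these segments to be disjoint.

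On each segment choose a smooth positive speed, small near the marked points and large between them. It can be chosen so that the trajectory from the first point spends nearly the prescribed time near each point, and is near the last point at time $T$. Extend these velocities to a smooth field with compact support in the ball, and pull the field back by the diffeomorphism. Start at the first value of each path, with the probability of that path. The resulting flows approximate the step process in the required sense. ∎

These vector fields are far too intricate for computation. They show that a lower bound for vector states must restrict the coefficients of the replacement.

## 5. Conclusion

Under (H1)-(H3), no effective Fokker-Planck operator on the line gives a Kushner filter with mean square error of smaller order than $\varepsilon^{4/3}$. For weakly coloured noise with non-negative correlation, equation (3) gives the exact limit of the method when $\varepsilon\ll\tau$. A short correlation time therefore does not by itself justify a scalar Markov replacement. It must also be short relative to the level of observation noise, and (18) makes this requirement exact for the linear OU model.

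The lower bounds concern increasing sensors and exact solutions of the Kushner equation. They do not cover non-linear moment closures, which need not be monotone. The replacements that approach (3) and (17) depend on the terminal time. For time-independent coefficients, the order is determined here but the best constant is not.

## Appendix A: *Replacements approaching the sharp constant*

We work in Regime II, with $\ell$ as in (13), and put $r_*=\sup\ell$. Fix $\theta\in(0,1)$. Choose a smooth convex function $\chi$ that vanishes on $(-\infty,0]$ and satisfies

$$|\chi(v)-v^2|+|\chi'(v)-2v|\le\theta\qquad(0\le v\le1).$$

For $r\le0$ and $y\in\mathbb R$, define

$$A(r,y)=\theta e^r+\chi\Big(1+\frac{r}{\ell(h^{-1}(y))}\Big),\qquad \gamma=\big(\partial_r^2A/A\big)^{1/2}.$$

The function $\gamma$ lies between two positive constants and is uniformly Lipschitz in $y$. It equals $1$ for $r\le-r_*$. The replacement is

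$$X=h^{-1}(Y),\qquad dY_t=\frac\varepsilon L\,\gamma\Big(\frac{t-T}L,Y_t\Big)dB_t,\qquad Y_0\sim\mathcal N(0,\lambda^2). \tag{A1}$$

*Rescaling.* Up to the time $t_0=T-r_*L$, this is the replacement of (14) with $\nu=1$. Its filter at $t_0$ is $\mathcal N(m,\lambda^2)$, where $m=m_{t_0}$. For $-r_*\le r\le0$, put

$$\bar Y_r=\frac{Y_{T+rL}-m}\lambda,\qquad \bar y_r=\frac{y_{T+rL}-m}\lambda,\qquad \bar W_r=\frac{W_{T+rL}-W_{t_0}}{\sqrt L}.$$

The Brownian motion $\bar W$ is independent of $(x_0,\xi,m)$. By (4) and (15), we have $\|\bar y_r\|_p+\|\bar y_r'\|_p\le C_p$, with $C_p$ independent of $\theta$.

With $m$ held fixed, let $Q$ now denote expectation for

$$d\bar Y_r=\gamma(r,m+\lambda\bar Y_r)\,d\bar B_r,\qquad \bar Y_{-r_*}\sim\mathcal N(0,1).$$

Restarting formula (2) at $t_0$ gives the posterior

$$\pi(\cdot)=\frac{Q[\,\cdot\,e^{\Gamma(\bar Y)}]}{Q[e^{\Gamma(\bar Y)}]},\qquad \Gamma(v)=\int_{-r_*}^0(v-\bar y)\,d\bar W-\frac12\int_{-r_*}^0(v-\bar y)^2dr .$$

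Let $Y^\circ$ solve $dY^\circ_r=\gamma(r,m)\,d\bar B_r$ with the same initial value. Let $\pi^\circ$ be the corresponding posterior.

*Freezing the coefficient.* We claim that, for fixed $\theta$,

$$\|\pi(\bar Y_0^2)\|_2\le C_\theta,\qquad \|\pi(\bar Y_0)-\pi^\circ(Y_0^\circ)\|_2\to0. \tag{A2}$$

Since $Q\bar Y_r=0$,

$$Q\,\Gamma(\bar Y)=-\int\bar y\,d\bar W-\tfrac12\int(Q\bar Y_r^2+\bar y_r^2)\,dr,$$

and this variable is bounded in every $L^p$. Since $\gamma$ is bounded, $Qe^{c_\theta\bar Y_0^2}\le C_\theta$ for some $c_\theta>0$. Jensen's inequality, applied under $\pi$ and under $Q$, gives

$$c_\theta\,\pi(\bar Y_0^2)\le\log^+Q\big[e^{c_\theta\bar Y_0^2+\Gamma(\bar Y)}\big]-Q\,\Gamma(\bar Y).$$

The argument of $\log^+$ has expectation at most $C_\theta$, because $e^{\Gamma(v)}$ has mean one over $\bar W$. This proves the first part of (A2). The same bound holds for $\pi^\circ$.

The Lipschitz property of $\gamma$ gives $Q|\bar Y_r-Y^\circ_r|^2\le C_\theta\lambda^2$. For fixed paths $v$ and $v'$, Pinsker's inequality for Gaussian shifts gives

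$$E_{\bar W}\big|e^{\Gamma(v)}-e^{\Gamma(v')}\big|\le\|v-v'\|_{L^2[-r_*,0]} .$$

Hence the numerators of $\pi(\bar Y_0)$ and $\pi^\circ(Y_0^\circ)$ differ by at most $C_\theta\lambda$ in $L^1$, and so do the denominators. The numerators are bounded in $L^1$. The reciprocals of the denominators are bounded in probability, since $Qe^\Gamma\ge e^{Q\Gamma}$. So the difference of the two posterior means tends to zero in probability. Both means are bounded in $L^4$ by the preceding paragraph, and (A2) follows.

Since $(h^{-1})''$ is bounded, Taylor's formula and (A2) give

$$\frac{\hat x_T-x_T}{\lambda}=\frac{\pi^\circ(Y^\circ_0)-\bar y_0}{h'(x_T)}+o(1)\qquad\text{in }L^2. \tag{A3}$$

*The frozen filter.* Write $A=A(\cdot,m)$. The function $P=A'/A$ solves the Riccati equation $P'=\gamma^2-P^2$ with $P(-r_*)=1$. The Kalman-Bucy mean is therefore

$$\pi^\circ(Y_0^\circ)=A(0)^{-1}\int_{-r_*}^0A'(r)\,(\bar y_r\,dr+d\bar W_r).$$

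Integration by parts gives

$$\pi^\circ(Y^\circ_0)-\bar y_0=\frac1{A(0)}\Big(-A(-r_*)\bar y_{-r_*}-\int_{-r_*}^0A\,\bar y'\,dr+\int_{-r_*}^0A'\,d\bar W\Big). \tag{A4}$$

Let $A_*(r)=\big((1+r/\ell(x_T))^+\big)^2$, whose derivative is the triangular kernel. We have $1\le A(0)\le1+2\theta$ and

$$\sup_{-r_*\le r\le0}\big(|A-A_*|+|A'-A_*'|\big)\le C(\theta+|m-y_T|),\qquad \|m-y_T\|_4\le C\lambda,$$

with $C$ independent of $\theta$. By (4) and (5), and since $\sigma\to\infty$,

$$\bar y'_r=\dot y_{T+rL}/\sigma=H(x_T)\xi_T/\sigma+o(1)\qquad\text{in }L^2,\text{ uniformly in }r .$$

Also $\int A_*=\ell(x_T)/3$ and $\int(A_*')^2=4/(3\ell(x_T))$. Up to an $L^2$ error of $C\theta+o(1)$, the expression (A4) thus equals

$$-\frac{(H\ell)(x_T)}3\,\frac{\xi_T}\sigma+\int_{-r_*}^0A_*'\,d\bar W .$$

The second term is centred given $(x_0,\xi)$. Equations (A3) and (12) now yield

$$\frac{E(\hat x_T-x_T)^2}{\lambda^2}\le E\Big[\frac1{h'^2}\Big(\frac{H^2\ell^2}9+\frac4{3\ell}\Big)(x_T)\Big]+C\theta+o(1).$$

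Since $H^2\ell^3=6$, the function under the expectation is $2/(\ell h'^2)=(4/3)^{1/3}g^{2/3}(h')^{-4/3}$. Letting $\theta\to0$ proves the upper bound in (3). ∎
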